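# Kantorovich-type convergence criteria free of the condition number for an adjoint-preconditioned Newton–GMRES method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine invariant Kantorovich-type theorems for inexact Newton methods measure the residual after multiplication by an inverse derivative, which is the operation these methods are meant to avoid. We remove this requirement for one matrix-free method in real Hilbert spaces, in which the Newton equations are solved by GMRES with the right preconditioner $F'(x_0)^*$. Let $F'(x_0)$ be invertible, let $\alpha=\|F'(x_0)^{-1}F(x_0)\|$, and let $F'(x_0)^{-1}F'$ have Lipschitz constant $\gamma$ on $B(x_0,1/\gamma)$. If $\alpha\gamma\le10^{-6}$, the method converges however the inner iterations are stopped, provided that each makes at least one step. If each is stopped on reaching a residual tolerance, and successive tolerances have ratio at most $\rho<1/2$, we obtain an explicit criterion that tends to $\alpha\gamma\le1/4$ as $\rho\to0$. Neither criterion involves the condition number of $F'(x_0)$. Examples show that no such criterion holds for arbitrary inexact steps, for unpreconditioned GMRES, or for LSQR.

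**Keywords:** Nonlinear equation; Inexact Newton methods; GMRES; Affine invariance; Kantorovich-type theorem

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces, and consider the equation
$$F(x)=0,\tag{1.1}$$
where $F$ is a continuously Fréchet differentiable map from an open set $D\subseteq X$ into $Y$. Fix $x_0\in D$ such that $F'(x_0)$ has a bounded inverse, and put $\alpha=\|F'(x_0)^{-1}F(x_0)\|$. We assume that, for some $\gamma>0$, the open ball $B(x_0,1/\gamma)$ lies in $D$ and
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\gamma\|x-y\|\quad\text{for all }x,y\in B(x_0,1/\gamma).\tag{1.2}$$
By Kantorovich's theorem [5,14], if $\alpha\gamma<1/2$, then Newton's method started at $x_0$ converges to a solution $x^*$ with
$$\|x^*-x_0\|\le\frac{2\alpha}{1+\sqrt{1-2\alpha\gamma}}.\tag{1.3}$$
The numbers $\alpha$ and $\gamma$ do not change when $F$ is multiplied by an invertible operator. In particular, the condition number $\kappa=\|F'(x_0)\|\,\|F'(x_0)^{-1}\|$ plays no role.

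For large problems one uses an inexact Newton method [2], that is, $x_{n+1}=x_n+s_n$ with
$$F'(x_n)s_n=-F(x_n)+r_n .$$
Li and Shen [16] proposed the residual controls
$$\|P_nr_n\|\le\eta_n\|P_nF(x_n)\|^{1+\beta},\tag{1.4}$$
where the operators $P_n$ are invertible and $0\le\beta\le1$. For $P_n=F'(x_0)^{-1}$, Shen and Li [20] obtained Kantorovich-type criteria, following Guo's treatment [8] of the case $\beta=0$. With $\beta=0$ and $\eta=\sup_n\eta_n<1$, their criterion is
$$\alpha\gamma\le\frac{(1-\eta)^2}{(1+\eta)(2(1+\eta)-\eta(1-\eta)^2)}.\tag{1.5}$$
Ferreira and Svaiter [6] treated the same control under a majorant condition, and further variants appear in [1,22]. Ypma's local theory [23] uses $P_n=F'(x_n)^{-1}$.

These controls share a drawback: checking them requires the exact solution of a linear equation as hard as the Newton equation. The quantity that an inner solver has at hand is $\|r_n\|$. The test $\|r_n\|\le\eta\|F(x_n)\|$ implies the preconditioned test only with $\kappa\eta$ in place of $\eta$, so (1.5) is of no use once $\kappa\eta\ge1$. Theories that work with $\|r_n\|$ directly replace $\alpha\gamma$ by a quantity that depends on the scaling of the equations; see [3]. It is therefore natural to ask whether some inexact Newton method that never inverts a derivative, and tests only $\|r_n\|$, converges under a bound on $\alpha\gamma$ alone.

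We show that the following method does. Write $\mathcal K_k(B,f)=\operatorname{span}\{f,Bf,\dots,B^{k-1}f\}$, with $\mathcal K_0=\{0\}$.

**Algorithm N**$[k_n;x_0]$. For $n=0,1,\dots$:

1. Put $B_n=F'(x_n)F'(x_0)^*$ and choose an integer $k_n\ge0$.
2. Let $z_n$ minimize $\|F(x_n)+B_nz\|$ over $z\in\mathcal K_{k_n}(B_n,F(x_n))$.
3. Put $s_n=F'(x_0)^*z_n$ and $x_{n+1}=x_n+s_n$.

Step 2 consists of $k_n$ iterations of GMRES [19], right-preconditioned as in [12], and its residual is $r_n$. Only products with $F'(x_n)$ and $F'(x_0)^*$ are needed.

Under (1.2), Theorem 3.1 shows that the criterion
$$\alpha\gamma\le10^{-6}\tag{1.6}$$
guarantees convergence for *every* choice of integers $k_n\ge1$. Thus one criterion covers all the controls (1.4), whatever $P_n$, $\eta_n>0$, $\beta$ and $\kappa$ may be.

The constant is much larger under a simple stopping rule. Suppose that GMRES is stopped as soon as $\|r_n\|\le\tau_n$, where $0<\tau_{n+1}\le\rho\tau_n$ and $\rho<1/2$. Then, by Theorem 3.2, it suffices that
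$$\alpha\gamma\le\frac{(1-\rho)(1-2\rho)^{3/2}}{4(1+7\rho)}.\tag{1.7}$$
In both settings the control (1.4) with $P_n=I$ and bounded $\{\eta_n\}$ gives convergence of order $1+\beta$.

The choice of inner solver matters. In Section 4 we show that Theorem 3.2 fails, with any positive constant in place of the bound (1.7), for arbitrary steps with $\|r_n\|\le\tau_n$ and for unpreconditioned GMRES. It fails even if $F'(x_0)^*$ is replaced by the current adjoint $F'(x_n)^*$, which gives LSQR [18].

The closest earlier work known to us lies in regularization theory. Hanke [9] and Jin [13] analyzed inexact Newton methods with an unpreconditioned residual test and with no bound on the inverse derivative. They assume that a solution exists, and they impose conditions on the linearization error in $Y$, of tangential cone type, which do not follow from (1.2) with constants independent of $\kappa$. Conditions resembling (1.2) are used for Landweber and explicitly regularized Newton iterations in [4,15].

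Several ingredients of our proof are classical. The derivative at zero of the residual polynomial serves as a regularization parameter in Nemirovskii's analysis of conjugate gradients [17]. The zeros of that polynomial are harmonic Ritz values [7]. Our energy inequality is of the kind used in [9] and for inexact proximal steps in [21].

We show that a GMRES step is close to an implicit Euler step for $\dot x=-F'(x_0)^*F(x)$. The main difficulty is that the Taylor remainder is small only after multiplication by $F'(x_0)^{-1}$, so that $\|r_n\|$ may jump by an arbitrarily large factor. We deal with this by an induction that merges each such excursion into the step preceding it.

## 2. Preliminaries

In this section $A:X\to Y$ is any bounded linear operator with a bounded inverse. We shall repeatedly use the identity $\langle z,r\rangle=\langle A^*z,A^{-1}r\rangle$. The first lemma contains everything we need about GMRES.

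**Lemma 2.1.** *Let $Q:X\to X$ be linear with $\|Q-I\|\le\varepsilon<1$, let $B=AQA^*$, and let $f\in Y\setminus\{0\}$. Let $z^{(k)}$ minimize $\|f+Bz\|$ over $\mathcal K_k=\mathcal K_k(B,f)$, and put $r^{(k)}=f+Bz^{(k)}$. Then $r^{(k)}\to0$.*

*Fix $k\ge1$ and write $z=z^{(k)}$, $r=r^{(k)}$, $s=A^*z$. There is a number $M\ge1/(2\|A\|^2)$ such that*
$$\langle z,r\rangle=-M\|r\|^2,\qquad\|z+Mr\|^2\le(1+\varepsilon)M\|s\|^2,\tag{2.1}$$
$$\|r^{(k-1)}\|\,\|z\|\le M\|r\|^2+(1+\varepsilon)\|s\|^2.\tag{2.2}$$

*Proof.* Since $\langle Bw,w\rangle\ge(1-\varepsilon)\|A^*w\|^2$, the operator $B$ is coercive. Hence $\|I-\omega B\|<1$ for small $\omega>0$, and $\|r^{(k)}\|\le\|(I-\omega B)^kf\|\to0$.

For $h\in X$, the inequalities $\|Qh-h\|\le\varepsilon\|h\|$ and $\|Qh\|\le(1+\varepsilon)\|h\|$ give
$$2\langle h,Qh\rangle\ge\|Qh\|^2+(1-\varepsilon^2)\|h\|^2\ge\frac{2}{1+\varepsilon}\|Qh\|^2 .$$
Taking $Qh=A^{-1}w$, we obtain
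$$\|A^{-1}w\|^2\le(1+\varepsilon)\langle B^{-1}w,w\rangle\quad\text{for each }w\in Y.\tag{2.3}$$

If $l=\dim\mathcal K_k<k$, then $B\mathcal K_l=\mathcal K_l$, so $z=z^{(l)}$ and $r=r^{(k-1)}=r^{(l)}=0$. We may therefore assume that $\dim\mathcal K_k=k$. Define $M$ by
$$z=-Mf+v,\qquad v\in B\mathcal K_{k-1}.$$
Let $\Pi$ be the orthogonal projection onto $V=B\mathcal K_k$. Minimality means that $r\perp V$, that is, $\Pi f=-Bz$.

The operator $\Pi B^{-1}|_V$ maps $Bf$ to $MBf-Bv$, and it maps $B^{j+1}f$ to $B^jf$ for $1\le j<k$. Its trace is therefore $M$. By (2.3) its quadratic form is nonnegative, and hence at most $M\|w\|^2$. Thus
$$\|A^{-1}w\|^2\le(1+\varepsilon)M\|w\|^2\quad\text{for each }w\in V.$$
In particular, $M\ge1/(2\|A\|^2)$.

The vector $w=z+Mr=v+MBz$ lies in $V$, so $w\perp r$ and
$$\|w\|^2=\langle w,z\rangle=\langle A^{-1}w,s\rangle\le\sqrt{(1+\varepsilon)M}\,\|w\|\,\|s\|.$$
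This proves (2.1). Similarly, $z+Mr^{(k-1)}$ lies in $B\mathcal K_{k-1}$ and is orthogonal to $r^{(k-1)}$, so that $M\|r^{(k-1)}\|\le\|z\|$. Hence
$$\|r^{(k-1)}\|\,\|z\|\le\|z\|^2/M=M\|r\|^2+\|w\|^2/M,$$
which gives (2.2). □

Let $0<\delta<1$, and let $H:X\to X$ be such that $H-I$ has Lipschitz constant $\delta$. By the contraction principle, $H$ is a bijection. A **$\delta$-chain** of length $N\ge1$ for $H$ consists of points $x_0,\dots,x_N\in X$ together with vectors $z_n,r_n\in Y$ and numbers $M_n>0$, $0\le n<N$, such that $s_n:=x_{n+1}-x_n=A^*z_n$ and
$$\|z_n+M_nr_n\|^2\le(1+\delta)M_n\|s_n\|^2,\tag{2.4}$$
$$\|A^{-1}r_n-H(x_{n+1})\|\le\delta\|s_n\|.\tag{2.5}$$
We first treat chains whose residual norms do not increase.

**Lemma 2.2.** *Consider a $\delta$-chain with $\delta=10^{-4}$, and put $t=\sum_{n<N}M_n$. Let $\tilde x\in X$ and $e=AH(\tilde x)$. Suppose that $\|r_0\|\ge\dots\ge\|r_{N-1}\|\ge\|e\|$. Then*
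$$\begin{gathered}\|x_N-\tilde x\|\le2\|x_0-\tilde x\|,\qquad\Big\|\sum_{n<N}(z_n+M_ne)\Big\|\le4\sqrt t\,\|x_0-\tilde x\|,\\ t\Big(\min_{n<N}\|r_n\|^2-\|e\|^2\Big)\le12\|x_0-\tilde x\|^2.\end{gathered}\tag{2.6}$$

*Proof.* Put $y_n=x_n-\tilde x$ and $d=\max_{0\le n\le N}\|y_n\|$. If $d=0$, then all the $z_n$, all the $r_n$ and $e$ vanish. So let $d>0$. Write $\sigma_n=\|s_n\|\le2d$, $\sigma_{-1}=0$, and
$$p_n=A^{-1}(r_n-e),\qquad w_n=z_n+M_ne,\qquad\Delta_n=\|r_n\|^2-\|e\|^2,$$
$$a_n=(\Delta_n+d^2/t)^{1/2},\qquad D_n=M_na_n^2+\|w_n\|^2/M_n .$$
The numbers $a_n$ are positive and nonincreasing. Put $\mu_0=1$, and $\mu_n=1-a_n/a_{n-1}\in[0,1)$ for $n\ge1$.

By (2.5) and the assumption on $H$,
$$\|p_n-y_{n+1}\|\le\delta\sigma_n+\delta\|y_{n+1}\|\le3\delta d.\tag{2.7}$$
Expanding the square in (2.4) shows that, for every $g\in Y$,
$$2\langle s_n,A^{-1}(r_n-g)\rangle+M_n(\|r_n\|^2-\|g\|^2)+\frac{\|z_n+M_ng\|^2}{M_n}\le(1+\delta)\sigma_n^2.\tag{2.8}$$

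*Step 1: an energy inequality.* Take $g=e$ in (2.8), and use (2.7) and $2\langle s_n,y_{n+1}\rangle=\|y_{n+1}\|^2-\|y_n\|^2+\sigma_n^2$. This gives
$$\|y_{n+1}\|^2-\|y_n\|^2+(D_n-M_nd^2/t)\le\delta\sigma_n^2+6\delta d\sigma_n\le8\delta d\sigma_n.\tag{2.9}$$
The term in parentheses is nonnegative. We claim that
$$d\sigma_n\le D_n+4\mu_nd^2+d\sigma_{n-1}/5.\tag{2.10}$$
This is clear if $\mu_n\ge1/2$ or $\sigma_n\le\sigma_{n-1}/5$. In the remaining case $n\ge1$ and
$$\|A^{-1}(r_n-r_{n-1})-s_n\|\le2\delta\sigma_n+\delta\sigma_{n-1}\le7\delta\sigma_n.$$
Then (2.8) with $g=r_{n-1}$ yields
$$(1-15\delta)\sigma_n^2\le M_n(a_{n-1}^2-a_n^2)=M_na_n^2\big((1-\mu_n)^{-2}-1\big)\le6\mu_nD_n .$$
Hence $d\sigma_n\le4d\sqrt{\mu_nD_n}\le D_n+4\mu_nd^2$, and (2.10) follows.

Put $E_n=\|y_n\|^2+2\delta d\sigma_{n-1}$. Keep only the fraction $\frac12+10\delta$ of the term in parentheses in (2.9), and apply (2.10). We obtain
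$$E_{n+1}-E_n+\tfrac12D_n\le40\delta\mu_nd^2+(\tfrac12+10\delta)M_nd^2/t.\tag{2.11}$$

*Step 2: summation.* Define $U_0=0$ and
$$U_{n+1}=a_n\sum_{j\le n}D_j/a_j=(1-\mu_n)U_n+D_n .$$
By (2.11), the numbers $\Phi_n=E_n+U_n/2$ satisfy
$$\Phi_{n+1}\le\Phi_n+\mu_n(40\delta d^2-U_n/2)+(\tfrac12+10\delta)M_nd^2/t .$$
Given $1\le n\le N$, let $m$ be the largest index below $n$ with $U_m\le80\delta d^2$. Sum the last inequality over the indices $m,\dots,n-1$. Its middle term is at most $40\delta d^2-U_m/2$ at the index $m$, and is nonpositive at the others. Since $E_m\le\|y_m\|^2+4\delta d^2$, we get
$$\|y_n\|^2+U_n/2\le\|y_m\|^2+(\tfrac12+54\delta)d^2.\tag{2.12}$$
In particular, $U_N\le4d^2$.

Let $t_l=\sum_{j<l}M_j$ and $W_l=\sum_{j<l}w_j$. Since $D_j\ge M_ja_j^2$ and $D_j\ge2a_j\|w_j\|$, we have
$$t_la_{l-1}^2\le U_l,\qquad2a_{l-1}\|W_l\|\le U_l\qquad(1\le l\le N).\tag{2.13}$$
Taking $l=N$ and using $a_{N-1}\ge d/\sqrt t$, we find that
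$$t\Delta_{N-1}\le3d^2,\qquad\|W_N\|\le2d\sqrt t.\tag{2.14}$$
It remains to show that $d\le2\|y_0\|$.

*Step 3: the error at the index $m$.* Suppose that $m\ge1$ in (2.12), and write $q=r_{m-1}-e$ and $a=a_{m-1}$. Since $y_l-y_0=A^*(W_l-t_le)$ and $\Delta_{m-1}=\|q\|^2+2\langle e,q\rangle$, we have
$$\langle y_l-y_0,p_{m-1}\rangle=\langle W_l,q\rangle+\frac{t_l}{2}\big(\|q\|^2-\Delta_{m-1}\big)\qquad(1\le l\le N).\tag{2.15}$$
First take $l=N$. By (2.7) and (2.14),
$$\|q\|^2\le\Delta_{m-1}+\frac{5d^2}{t}+\frac{4d}{\sqrt t}\|q\|\le5a^2+4a\|q\|,$$
so $\|q\|\le5a$. Next take $l=m$. By (2.13),
$$\langle y_m-y_0,p_{m-1}\rangle\le5a\|W_m\|+\tfrac{25}{2}t_ma^2\le15U_m\le1200\delta d^2 .$$
Together with (2.7), this gives
$$\|y_m\|^2-\|y_0\|^2\le2\langle y_m-y_0,y_m\rangle\le2412\delta d^2 .$$
The same bound is trivial for $m=0$. Substituting it into (2.12), we obtain
$$\|y_n\|^2\le\|y_0\|^2+(\tfrac12+2466\delta)d^2\le\|y_0\|^2+\tfrac34d^2$$
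for every $n$. Hence $d\le2\|y_0\|$, and (2.6) follows from (2.14). □

The monotonicity assumption can now be removed. This is the reason for allowing $e\ne0$ in Lemma 2.2.

**Lemma 2.3.** *Consider an $\varepsilon$-chain with $\varepsilon=10^{-5}$. Let $\tilde x\in X$ and $e=AH(\tilde x)$, and suppose only that $\|r_n\|\ge\|e\|$ for each $n<N$. Then (2.6) holds.*

*Proof.* We use induction on $N$, for all $\varepsilon$-chains and all $\tilde x$ at once. For $N=1$, Lemma 2.2 applies.

Let $N>1$. Put $n_0=0$, and let $n_{i+1}$ be the first index $n$ with $n_i<n<N$ and $\|r_n\|<\|r_{n_i}\|$. When there is no such index, put $L=i+1$ and $n_L=N$.

Fix $i<L$, and write $m=n_i$, $m'=n_{i+1}$, $\sigma=\|s_m\|$ and
$$\hat z=\sum_{m\le n<m'}z_n,\qquad\hat M=\sum_{m\le n<m'}M_n,\qquad\hat s=x_{m'}-x_m=A^*\hat z.$$
Let $\bar x$ be the point with $AH(\bar x)=r_m$. By (2.5),
$$\|x_{m+1}-\bar x\|\le\frac{\varepsilon\sigma}{1-\varepsilon}\le\tfrac54\varepsilon\sigma.$$
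The chain $x_{m+1},\dots,x_{m'}$ has length less than $N$, and all its residuals have norm at least $\|r_m\|$. The induction hypothesis, with $\bar x$ in place of $\tilde x$, gives
$$\|x_{m'}-\bar x\|\le\tfrac52\varepsilon\sigma,\qquad\Big\|\sum_{m<n<m'}(z_n+M_nr_m)\Big\|\le5\varepsilon\sigma\sqrt{\hat M-M_m}.$$
These inequalities also hold when $m'=m+1$. In particular, $\|\hat s\|\ge(1-4\varepsilon)\sigma$. By (2.4) and the Cauchy–Schwarz inequality,
$$\|\hat z+\hat Mr_m\|^2\le(1+\varepsilon+25\varepsilon^2)\hat M\sigma^2\le(1+10\varepsilon)\hat M\|\hat s\|^2 .$$
Moreover,
$$\|A^{-1}r_m-H(x_{m'})\|\le(1+\varepsilon)\|\bar x-x_{m'}\|\le10\varepsilon\|\hat s\|.$$

Thus $x_{n_0},\dots,x_{n_L}$, with the data $(\hat z,r_m,\hat M)$, form a $10^{-4}$-chain whose residual norms decrease. It has the same end points, the same sums $\sum z_n$ and $\sum M_n$, and the same smallest residual norm as the original chain. Lemma 2.2 now gives (2.6). □

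## 3. Kantorovich-type convergence criteria

From now on $A=F'(x_0)$ and $G=A^{-1}F$. Thus $G'(x_0)=I$ and $B_n=AG'(x_n)A^*$. If $F(x_n)=0$ for some $n$, then the sequence generated by Algorithm N is constant from that index on. Our main result is the following.

**Theorem 3.1.** *Suppose that (1.2) holds and that $\alpha\gamma\le10^{-6}$. Then (1.1) has exactly one solution $x^*$ in the closed ball $\overline B(x_0,4\alpha)$. For every choice of integers $k_n\ge1$, the sequence generated by Algorithm N$[k_n;x_0]$ is well defined, stays in this ball and converges to $x^*$. Moreover,*
$$\|x_n-x^*\|\le2\|x_m-x^*\|\quad\text{for all }n\ge m,\tag{3.1}$$
$$\|x_n-x^*\|\le\tfrac12\|x_m-x^*\|\quad\text{for all }n\ge m+600\kappa^2.\tag{3.2}$$

*Proof.* Put $\varepsilon=10^{-5}$ and $S=\overline B(x_0,4\alpha)$. By (1.2), $\|G'(x)-I\|\le\varepsilon/2$ on $S$. Let $\pi$ be the metric projection onto $S$, and define
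$$H(x)=x+G(\pi(x))-\pi(x).$$
Then $H=G$ on $S$, and $H-I$ has Lipschitz constant $\varepsilon/2$ on $X$. So $H$ has a unique zero $x^*$, and
$$\|x^*-x_0\|\le\frac{\alpha}{1-\varepsilon/2}\le\frac{4\alpha}{3}.$$
This proves the first assertion.

Suppose that $x_0,\dots,x_{N-1}$ lie in $S$ and differ from $x^*$. For each $n<N$, Lemma 2.1 with $Q=G'(x_n)$ provides a number $M_n\ge1/(2\|A\|^2)$ satisfying (2.4) with $\delta=\varepsilon$. Since $A^{-1}r_n=H(x_n)+G'(x_n)s_n$, we also have
$$\|A^{-1}r_n-H(x_{n+1})\|\le\|(G'(x_n)-I)s_n\|+\|H(x_n)+s_n-H(x_{n+1})\|\le\varepsilon\|s_n\|.$$
Hence $x_m,\dots,x_N$ is an $\varepsilon$-chain for every $m<N$.

Lemma 2.3 with $\tilde x=x^*$ and $e=0$ gives $\|x_N-x^*\|\le2\|x_m-x^*\|$. In particular, $\|x_N-x_0\|\le3\|x_0-x^*\|\le4\alpha$. By induction, the sequence stays in $S$ and (3.1) holds.

To prove (3.2), write $y_j=x_j-x^*$. We may assume that $y_n\ne0$. The chain $x_m,\dots,x_n$ has $t\ge300\|A^{-1}\|^2$. By the last inequality in (2.6), there is an index $j$ with $m\le j<n$ and $\|A^{-1}r_j\|\le\|y_m\|/5$. Using (2.5) and (3.1), we get
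$$\|y_{j+1}\|\le\|A^{-1}r_j\|+\varepsilon\|s_j\|+\tfrac\varepsilon2\|y_{j+1}\|\le(\tfrac15+5\varepsilon)\|y_m\|\le\tfrac14\|y_m\|.$$
One more application of (3.1) gives (3.2), and hence convergence. □

The proof uses (1.2) only through the bound $\|G'(x)-I\|\le5\cdot10^{-6}$ on $\overline B(x_0,4\alpha)$. It therefore also yields criteria under Hölder or center Lipschitz conditions.

We next give a much larger constant for geometrically decreasing tolerances.

**Theorem 3.2.** *Let $0<\rho<1/2$, and suppose that (1.2) and (1.7) hold. Let $0<\tau_{n+1}\le\rho\tau_n$ for each $n$, and let $k_n$ be the least nonnegative integer for which $\|r_n\|\le\tau_n$. Then the sequence generated by Algorithm N$[k_n;x_0]$ is well defined and converges to a solution $x^*$ of (1.1). Moreover,*
$$\|x_{n+1}-x^*\|\le\tfrac{15}{14}\gamma\|x_n-x^*\|^2+\tfrac{15}{7}\|F'(x_0)^{-1}r_n\|\quad\text{for each }n.\tag{3.3}$$

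*Proof.* Since $\alpha\gamma\le1/4$, (1.3) provides a solution with $\|x^*-x_0\|\le6\alpha/5$. Put
$$b=\frac54+\frac{10\rho}{1-\rho}=\frac{5(1+7\rho)}{4(1-\rho)},\qquad R=\frac{2(1-2\rho)}{3b\gamma}\le\frac{8}{15\gamma}.$$
By (1.7),
$$\|x^*-x_0\|^2\le\frac{9(1-2\rho)^3}{64b^2\gamma^2}\le\frac{4(1-2\rho)^3}{27b^2\gamma^2}=(1-2\rho)R^2-b\gamma R^3.\tag{3.4}$$
Write $v_n=x_n-x_0$, $y_n=x_n-x^*$ and
$$h_n=\|v_n\|^2+\|y_n\|^2=\|x^*-x_0\|^2+2\langle v_n,y_n\rangle.$$
We prove by induction that $h_n\le R^2$. This holds for $n=0$ by (3.4). Assume it for all indices up to $n$.

For $j\le n$, Lemma 2.1 applies with $\varepsilon=\gamma R$ whenever $F(x_j)\ne0$, so $k_j$ is finite. By (1.2), the vector
$$\xi_j=A^{-1}r_j-y_{j+1}=G(x_j)-G'(x_j)y_j+(G'(x_j)-I)y_{j+1}$$
satisfies
$$\|\xi_j\|\le\gamma\big(\tfrac12\|y_j\|^2+\|v_j\|\,\|y_{j+1}\|\big).\tag{3.5}$$
By (2.1), (2.2) and the minimality of $k_j$,
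$$\langle z_j,r_j\rangle\le0,\qquad\tau_j\|z_j\|\le-2\langle s_j,A^{-1}r_j\rangle+(1+\gamma R)\|s_j\|^2.\tag{3.6}$$
Both inequalities are trivial if $k_j=0$.

For $j<n$ we have $\|\xi_j\|\le\gamma R^2$ and
$$\|s_j\|\le\tfrac12(\|v_j\|+\|y_j\|+\|v_{j+1}\|+\|y_{j+1}\|)\le\sqrt2R.$$
So (3.6) gives
$$\tau_j\|z_j\|\le\|y_j\|^2-\|y_{j+1}\|^2+2\|s_j\|\,\|\xi_j\|+\gamma R\|s_j\|^2\le\|y_j\|^2-\|y_{j+1}\|^2+5\gamma R^3 .$$
Since $v_{n+1}=A^*\sum_{j\le n}z_j$ and $\|r_n\|\le\rho^{n-j}\tau_j$, summation by parts yields
$$\langle v_{n+1},A^{-1}r_n\rangle\le\sum_{j<n}\rho^{n-j}\tau_j\|z_j\|\le\rho R^2+\frac{5\rho}{1-\rho}\gamma R^3 .$$
Combining this with (3.4), we obtain
$$h_{n+1}\le R^2-\tfrac54\gamma R^3+2\|v_{n+1}\|\,\|\xi_n\|.\tag{3.7}$$

Suppose that $h_{n+1}>R^2$. Then $\|v_{n+1}\|\le h_{n+1}/R$. By (3.5) and $\|y_n\|^2\le R^2-\|v_n\|^2$,
$$2\|v_{n+1}\|\,\|\xi_n\|\le\gamma h_{n+1}\big(\|y_n\|^2/R+\|v_n\|\big)\le\tfrac54\gamma R\,h_{n+1}.$$
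As $\frac54\gamma R<1$, (3.7) now gives $h_{n+1}\le R^2$, a contradiction. This completes the induction.

Finally, (3.5) implies that
$$(1-\gamma\|v_n\|)\|y_{n+1}\|\le\tfrac\gamma2\|y_n\|^2+\|A^{-1}r_n\|.$$
Since $\gamma\|v_n\|\le8/15$, this gives (3.3). It also gives $\|y_{n+1}\|\le\frac47\|y_n\|+\frac{15}7\|A^{-1}\|\tau_n$, so $y_n\to0$. □

For the control (1.4) with $P_n=I$ we obtain the following consequence. No smallness of the forcing terms is required.

**Corollary 3.1.** *Suppose that (1.2) holds. Let $0<\beta\le1$, let $\{\eta_n\}$ be a bounded positive sequence, and assume one of the following:*

*(i) (1.6) holds, and each $k_n\ge1$ is such that $\|r_n\|\le\eta_n\|F(x_n)\|^{1+\beta}$;*

*(ii) (1.7) holds with $0<\rho<1/2$, and $k_n$ is chosen as in Theorem 3.2 with*
$$\tau_{-1}=+\infty,\qquad\tau_n=\min\{\rho\tau_{n-1},\ \eta_n\|F(x_n)\|^{1+\beta}\}.$$

*Then Algorithm N$[k_n;x_0]$ either reaches a solution of (1.1) in finitely many steps or converges to one with Q-order at least $1+\beta$.*

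*Proof.* Convergence follows from Theorem 3.1 or Theorem 3.2. The derivation of (3.3) is valid in both cases. Since $\|G'\|\le2$ on $B(x_0,1/\gamma)$, we have $\|r_n\|\le\eta_n(2\|A\|\,\|x_n-x^*\|)^{1+\beta}$. Substituting this into (3.3) completes the proof. □

## 4. Concluding remarks

We compare our criteria with the earlier ones, and then show that the inner solver cannot be replaced by its obvious alternatives.

The right-hand side of (1.7) is about $0.224$ for $\rho=0.01$ and about $0.095$ for $\rho=0.1$. When $F'(x_0)^{-1}r_n$ is available and $\eta$ is small, the results of [6,20] allow larger values of $\alpha\gamma$. They also hold in Banach spaces and for arbitrary steps. When only the test $\|r_n\|\le\eta\|F(x_n)\|$ is available, however, they apply only if $\kappa\eta<1$, whereas (1.6) and (1.7) are the same for every $\kappa$. Since $\alpha$ and $\gamma$ are affine invariant, our criteria are also unchanged if Algorithm N is applied to $PF$ for any fixed invertible preconditioner $P$.

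We have not optimized the constants, and we do not know their best values. The speed of convergence, and the number of GMRES iterations needed to reach a given tolerance, still depend on $\kappa$.

In the examples below $x_0=0$, $\gamma=1$, and $\alpha>0$ is arbitrarily small. The tolerances satisfy $\tau_0\le\rho\|F(x_0)\|$ and $\tau_{n+1}\le\rho\tau_n$, with $\rho$ arbitrarily small. Nevertheless the iterates are unbounded.

In each case $F=PG$ on a Euclidean space, where $P$ is an invertible matrix, $G'(0)=I$, and $G'$ is invertible everywhere. The last component of $G$ is $\arctan\zeta$, where $\zeta$ is the last variable. It suffices to reach a point with $\zeta\ge2$. Indeed, the later tolerances can be taken so small that the steps are exact, and an exact Newton step multiplies $|\zeta|$ by at least $3/2$ when $|\zeta|\ge2$.

**Example 4.1** (arbitrary steps and unpreconditioned GMRES). Let $G(\xi,\zeta)=(\xi-\alpha,\arctan\zeta)$ on $\mathbb R^2$.

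(a) Let $P=\operatorname{diag}(1,\lambda)$. The step $s_0=(\alpha,2)$ has $\|r_0\|=2\lambda$, while $\|F(x_0)\|=\alpha$. For small $\lambda>0$ it passes the residual test, and it gives $\zeta_1=2$.

(b) Let $P=\begin{pmatrix}1&0\\L&1\end{pmatrix}$ with $L$ large. Then $F(x_0)=-\alpha(1,L)$. The first iterate of unpreconditioned GMRES is
$$s_0=\frac{1+2L^2}{1+4L^2}\,\alpha\,(1,L),$$
and its residual has norm at most $\alpha/2$. With $\tau_0=\alpha/2$ this iterate is accepted, and $\zeta_1\ge\alpha L/2\ge2$.

**Example 4.2** (LSQR). Consider Algorithm N with $F'(x_n)^*$ in place of $F'(x_0)^*$, stopped as in Theorem 3.2. The construction uses the classical fact that triangular truncation increases the norm of the $N\times N$ discrete Hilbert transform by a factor of order $\log N$; see [10].

Fix $\alpha$, let $N$ be large, and put $\epsilon=3/(\alpha^2\log N)$. Constants in $O(\cdot)$ depend only on $\alpha$. Let $J$ be the skew-symmetric $N\times N$ matrix with entries $\epsilon/(i-j)$ for $i\ne j$. Hilbert's inequality [11] gives $\|J\|\le\pi\epsilon$. The matrix $|J|$ of absolute values has norm at most $2\epsilon(1+\log N)=O(1)$. Define
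$$c=\alpha N^{-1/2}(1,\dots,1),\qquad G(\xi,\zeta)=(e^{\zeta J}\xi-c,\ \arctan\zeta),\qquad(\xi,\zeta)\in\mathbb R^N\times\mathbb R.$$
On the unit ball $\|G''\|\le0.65+O(\epsilon)$, so (1.2) holds with $\gamma=1$. Let
$$P=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^{N+1}),\qquad\tau_{k-1}=\lambda^{k+1/2}\quad(1\le k\le N).$$

*The limit $\lambda\to0$.* Consider the step $s=F'(x)^*z$ taken from a point $x$ with tolerance $\tau_{k-1}$, and put $g=G'(x)^{-1}G(x)$. Lemma 2.1 with $A=F'(x)$ and $Q=I$ gives $M\|r\|^2+\|s\|^2=-\langle s,g\rangle$. Hence $\|s\|\le\|g\|$ and $\tau_{k-1}\|z\|\le\|g\|^2$. These two bounds are trivial if no inner iteration is made.

Consequently, the first $k$ coordinates of $G(x)+G'(x)s=P^{-1}r$ are at most $\lambda^{1/2}$ in modulus. The coordinates of $(G'(x)^*)^{-1}s=Pz$ beyond the $k$th are at most $\lambda^{1/2}\|g\|^2$ in modulus.

By induction and compactness, the first $N$ iterates converge as $\lambda\to0$. Denote their limits by $(\xi_k,\zeta_k)$. The $k$th limiting step is the solution of least norm of the first $k$ linearized equations. It suffices to show that $\zeta_N>2$.

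*The limiting recursion.* Let $\Pi_k$ be the projection of $\mathbb R^N$ onto the first $k$ coordinates. Put $u_k=e^{\zeta_kJ}\xi_k$ and $\theta_k=\zeta_k-\zeta_{k-1}$. The $k$th step is $(e^{-\zeta_{k-1}J}\mu,\theta_k)$, where
$$\mu=\Pi_k(c-u_{k-1})-\theta_k\Pi_kJu_{k-1},\qquad\theta_k=\langle Ju_{k-1},\mu\rangle.$$
Therefore $u_k=e^{\theta_kJ}(u_{k-1}+\mu)$ and
$$(1+\|\Pi_kJu_{k-1}\|^2)\,\theta_k=\langle Ju_{k-1},\Pi_k(c-u_{k-1})\rangle.\tag{4.1}$$
Put $w_k=u_k-\Pi_kc$ and $v_0=0$. Since $e^{\theta_kJ}$ is orthogonal, we have $w_0=0$ and
$$w_k=(I-\Pi_k)w_{k-1}+v_k,\qquad\|v_k\|\le2\pi\epsilon|\theta_k|(\alpha+\|w_{k-1}\|).\tag{4.2}$$
Write $[\,\cdot\,]_k$ for the $k$th coordinate and $e_k$ for the $k$th unit vector. Then
$$\Pi_k(c-u_{k-1})=[c-w_{k-1}]_k\,e_k-\Pi_{k-1}v_{k-1}.\tag{4.3}$$
We compare $\theta_k$ with
$$\theta_k^0=[c]_k[J\Pi_{k-1}c]_k=\frac{\alpha^2\epsilon}{N}\sum_{1\le i<k}\frac1i\ge0.$$
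The sum $\sum_{k\le N}\theta_k^0$ tends to $3$ as $N\to\infty$.

Suppose that $\sum_{k<m}|\theta_k|\le4$ for some $m\le N$. By (4.2), $\alpha+\|w_k\|\le\alpha e^{8\pi\epsilon}$ for $k<m$, and so $\sum_{k<m}\|v_k\|=O(\epsilon)$. Let $\bar w=\sum_{k<m}|v_k|$, with absolute values taken coordinatewise. Then $\|\bar w\|=O(\epsilon)$, and $|w_k|\le\bar w$ coordinatewise for $k<m$.

By (4.3), for $k\le m$ the right-hand side of (4.1) differs from $\theta_k^0$ by at most
$$[c]_k\big[|J|\bar w\big]_k+[\bar w]_k\big[|J|(c+\bar w)\big]_k+O(\epsilon)\|v_{k-1}\|.$$
The sum of these bounds over $k\le m$ is $O(\epsilon)$, and the factor on the left of (4.1) is $1+O(\epsilon^2)$. Hence $\sum_{k\le m}|\theta_k-\theta_k^0|=O(\epsilon)$, uniformly in $m$.

For large $N$ this gives $\sum_{k\le m}|\theta_k|\le4$, so by induction the estimate holds for $m=N$. Thus $\zeta_N\to3$ as $N\to\infty$. Choosing $N$ large and then $\lambda$ small completes the example.

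Algorithm N itself converges on each of these problems, with the same tolerances, whenever $\alpha$ satisfies (1.7).
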